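# Closure Width and Dichotomies for Instantiating Non-Flat Assumption-based Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flat *assumption-based argumentation (ABA)* can be instantiated by argument graphs of polynomial size. Non-flat ABA cannot, unless the polynomial hierarchy collapses. We locate the boundary for finite propositional frameworks, instantiated as bipolar argumentation frameworks with auxiliary arguments. Our parameter is the *closure width* $\mu$, the largest number of maximal closed subsets of a set of assumptions. Unconditionally, every framework $D$ has an instantiation of size $\mu^2\cdot|D|^{O(1)}$ that preserves complete sets, their inclusion order, stable sets and conclusions. We then classify two kinds of fragments. The first is defined by an arbitrary condition on the rules that help to derive assumptions. Under a non-uniform exponential hardness hypothesis for circuit unsatisfiability, such a fragment has polynomial-size instantiations exactly when its width is polynomially bounded. This dichotomy is in fact equivalent to the hypothesis. The second kind is defined by many-sorted rule shapes, closed under shortening bodies. Each such fragment either can be instantiated in polynomial time, or has $\Sigma_2^P$-complete credulous reasoning under complete semantics and, unless the polynomial hierarchy collapses, no polynomial-size instantiations.

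## 1 Introduction

Formal argumentation studies how conclusions can be drawn from conflicting information. Abstract argumentation [11] evaluates a graph of arguments, while structured formalisms such as assumption-based argumentation (ABA) [6] start from rules. An *instantiation* links the two levels by turning a knowledge base into a graph with the same semantics. Its usefulness depends on the size of that graph.

In *flat* ABA, assumptions cannot be derived, and polynomial size can be achieved with auxiliary assumptions [14]. Non-flat ABA is harder: credulous reasoning under complete semantics rises from NP to $\Sigma_2^P$ [9, 10]. Ulbricht et al. [22] showed that non-flat ABA frameworks (ABAFs) can be instantiated as bipolar argumentation frameworks (BAFs). Lehtonen, Rapberger, Toni, Ulbricht and Wallner [13] turned this into a competitive solver. Using compilability theory [7], they also ruled out polynomial-size instantiations that make the verification of assumption sets tractable, unless the polynomial hierarchy collapses. On the positive side, they found two fragments with few arguments, *atomic* and *additive* ABAFs.

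This leaves open which property of non-flat rules causes the blow-up, and which other fragments avoid it. Counting derivations does not settle the matter, because flat ABAFs already have exponentially many. We show that the relevant quantity is the number of maximal closed positions available to an opponent. In a flat ABAF there is only one, the set of all unattacked assumptions.

Our contributions are as follows.

- We prove a converse to the lower bound of [13]. Any circuit that verifies the complete sets of an ABAF can be turned into a BAF instantiation with polynomial overhead. *(Section 3)*
- We introduce the closure width $\mu$ and instantiate every ABAF $D$ in size $\mu^2\cdot|D|^{O(1)}$. *(Sections 4.1 and 4.2)*
- We show that *every* rule system of width $\mu$ can host the unsatisfiability problem for circuits with $\lfloor\log_2\mu\rfloor$ inputs. Assuming that this problem is exponentially hard for nondeterministic circuits, we classify all fragments defined by a condition on the rules that help to derive assumptions. The classification holds if and only if the assumption does. *(Sections 4.3 and 4.4)*
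- Assuming only that the polynomial hierarchy does not collapse, we classify all fragments defined by many-sorted rule shapes closed under shortening bodies. If the only sorts are assumptions and non-assumptions, exactly three maximal fragments have polynomial-size instantiations. *(Section 5)*

Finding a closed attacker that is not counter-attacked is a form of Horn abduction, which is NP-hard in general [19]. Abduction has been studied for compilability [15], classified by constraint language [17], and solved from characteristic models [12]. Truszczyński [21] classified disjunctive logic programs by the arities of their rules. We know of no earlier classification of the above kinds for ABA. Our proofs use three classical tools: slice functions [5], Berge multiplication [4] and pairwise independent hashing [20].

We focus on complete semantics and the semantics derived from it. Full proofs are given in the appendix.

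## 2 Background

**Assumption-based Argumentation.** An ABAF is a tuple $D=(\mathcal L,\mathcal R,\mathcal A,\overline{\phantom a})$. Here $\mathcal L$ is a finite set of atoms, $\mathcal R$ is a set of rules $h\leftarrow B$ with $h\in\mathcal L$ and $B\subseteq\mathcal L$, and $\mathcal A\subseteq\mathcal L$ is a non-empty set of assumptions. Each $a\in\mathcal A$ has a contrary $\overline a\in\mathcal L$. We write $|D|$ for the length of $D$, and take all lengths to be at least 2.

For $S\subseteq\mathcal A$, let $\mathit{Th}(S)$ be the least superset of $S$ that is closed under the rules. Equivalently, $p\in\mathit{Th}(S)$ iff there is a *tree-based argument* for $p$ from $S$. This is a tree with root $p$ in which each node is a leaf labelled by a member of $S$, or is the head of a rule whose body atoms are its children.

Let $\mathit{cl}(S)=\mathit{Th}(S)\cap\mathcal A$, and call $S$ *closed* if $\mathit{cl}(S)=S$. Intersections of closed sets are closed. Let $S^+=\{a\in\mathcal A\mid\overline a\in\mathit{Th}(S)\}$. The set $S$ *attacks* $T$ if $S^+\cap T\neq\emptyset$. It *defends* $a$ if it attacks every closed set that attacks $\{a\}$.

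**Definition 2.1.** A set $S\subseteq\mathcal A$ is *admissible* if it is closed, does not attack itself, and defends its members. An admissible set is *complete*, written $S\in\mathit{com}(D)$, if it contains every assumption it defends. It is *stable* if $S\cup S^+=\mathcal A$.

A rule is *atomic* if its body contains only assumptions. An ABAF is atomic if all its rules are, and *additive* if all bodies have at most one element [13].

**Bipolar Argumentation.** A BAF $\mathcal F$ is a finite set of arguments with an attack relation and a support relation. Its size is the total number of arguments, attacks and supports. We use the semantics of [22]. A set $E$ is *closed* if it contains every argument supported by one of its members. It *defends* $x$ if it attacks every closed set that attacks $x$. Admissible, complete and stable extensions are then defined as in Definition 2.1.

**ABA and Bipolar Argumentation.** We prove lower bounds for a weak notion of instantiation and upper bounds for a strong one.

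**Definition 2.2.** Let $\mathcal F$ be a BAF in which each argument $x$ carries a set $\mathit{asms}(x)\subseteq\mathcal A$, and let $\mathit{asms}(E)=\bigcup_{x\in E}\mathit{asms}(x)$. We call $\mathcal F$ an *instantiation* of $D$ if
$$\{\mathit{asms}(E)\mid E\in\mathit{com}(\mathcal F)\}=\mathit{com}(D).$$
It is *faithful* if, in addition,

- $\mathit{asms}$ is an order isomorphism from $(\mathit{com}(\mathcal F),\subseteq)$ to $(\mathit{com}(D),\subseteq)$;
- a complete extension $E$ is stable iff $\mathit{asms}(E)$ is stable;
- each $p\in\mathcal L$ has an argument that belongs to a complete extension $E$ iff $p\in\mathit{Th}(\mathit{asms}(E))$.

A faithful instantiation thus preserves the maximal complete sets. It also determines the intersection of all complete sets, on which grounded semantics is based. Its arguments need not be tree-based. A class of ABAFs *has polynomial-size instantiations* if, for some constant $d$, each member $D$ has an instantiation of size at most $|D|^d$.

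**Computational Complexity.** The problem $\mathit{Cred}_{\mathit{com}}$ asks, given $D$ and $p$, whether $p\in\mathit{Th}(S)$ for some $S\in\mathit{com}(D)$. It lies in $\Sigma_2^P$ [9], and its analogue for BAFs lies in NP [22].

Circuits have arbitrary binary gates. A nondeterministic circuit has extra inputs that it may guess. A polynomial-time algorithm can be converted in polynomial time into a circuit for a given input length. If $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, then the polynomial hierarchy collapses [24].

## 3 From Verification to Instantiation

The lower bound of [13, Theorem 3.1] rests on the difficulty of verifying complete sets, even after preprocessing $D$. Our first result says that there is no further obstacle.

**Theorem 3.1.** *Given an ABAF $D$ and a circuit $C$ that accepts exactly the sets in $\mathit{com}(D)$, one can compute in polynomial time a faithful instantiation of $D$ of size $|C|\cdot|D|^{O(1)}$.*

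The proof has two steps. First, supports can enforce arbitrary clauses on the complete extensions of a BAF. Second, $C$ can be described by clauses whose variables all depend monotonically on the assumption set, which preserves the inclusion order. For this we replace each gate by its slices, one for each cardinality of the input.

## 4 Fragments Defined by Support Rules

### 4.1 Closure Width

**Definition 4.1.** For $Z\subseteq\mathcal A$, let $\mathcal M(Z)$ be the family of $\subseteq$-maximal closed sets disjoint from $Z$. The *closure width* of $D$ is
$$\mu(D)=\max_{Z\subseteq\mathcal A}|\mathcal M(Z)|.$$

Since $\mathit{Th}$ is monotone,
$$S\text{ defends }a\iff \overline a\notin\mathit{Th}(T)\text{ for all }T\in\mathcal M(S^+).\tag{1}$$
The width is 1 exactly when the union of any two closed sets is closed. In particular, flat ABAFs have width 1.

**Example 4.2.** Each of $n$ witnesses places an event in a closed time interval. Assumption $a_i$ says that witness $i$ is right, and assumption $z$ says that the reports are unreliable. We include $z\leftarrow a_i,a_j$ whenever the two intervals are disjoint. If $z\notin Z$, then $\mathcal A\setminus Z$ is closed. If $z\in Z$, each non-empty member of $\mathcal M(Z)$ consists of the witnesses outside $Z$ whose intervals contain one particular left endpoint. So the width is at most $n$, although there can be exponentially many closed sets.

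In contrast, the rules $z\leftarrow a_i,b_i$ for $1\le i\le k$, on $2k+1$ assumptions, have width $2^k$.

The width depends on only part of the rules.

**Definition 4.3.** The *supporting* atoms form the least set that contains $\mathcal A$ and contains the body of every rule whose head it contains. A *support rule* is a rule with a supporting head. The *support part* $K(D)$ consists of the support rules, with their assumptions marked as such. For any class $\mathcal K$ of support parts, let
$$\mathrm{ABA}[\mathcal K]=\{D\mid K(D)\in\mathcal K\}.$$

In $\mathrm{ABA}[\mathcal K]$, the contraries and all other rules are unrestricted. The empty support part gives the usual syntactic form of flat ABA.

A set is closed in $D$ iff its restriction to the assumptions of $K(D)$ is closed under the support rules. Hence $\mu(D)$ depends only on $K=K(D)$, and we also write $\mu(K)$. We say that $\mathcal K$ has *polynomial width* if, for some constant $d$, all $K\in\mathcal K$ satisfy $\mu(K)\le|K|^d$.

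### 4.2 An Upper Bound for Non-Flat Instantiations

**Theorem 4.4.** *Every ABAF $D$ has a faithful instantiation of size $\mu(D)^2\cdot|D|^{O(1)}$. With an NP oracle, it can be computed in time polynomial in $\mu(D)$ and $|D|$.*

There are exponentially many sets $Z$, so we cannot store all families $\mathcal M(Z)$. We store only the families $\mathcal M(\{z\})$. Their members are known as meet-irreducible closed sets or characteristic models [12, 23]. A small circuit recovers $\mathcal M(Z)$ from them, and then (1) and Theorem 3.1 apply.

Listing meet-irreducible or maximal consistent closed sets is intractable in general [2, 18]. Corollary 4.9 gives a case in which our construction needs no oracle.

### 4.3 A Lower Bound for Every Support Part

For $s\ge k$, fix a standard encoding of circuits with $k$ inputs and $s$ gates by bit strings of one length, polynomial in $s$. Every string of that length is taken to encode a circuit. Let $\mathrm{uns}(k,s)$ be the least size of a nondeterministic circuit that accepts exactly the encodings of unsatisfiable circuits.

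**Theorem 4.5.** *Let $K$ be any support part, and let $s\ge k\ge1$ with $2^k\le\mu(K)$. There is an ABAF $D$ with $K(D)=K$ and $|D|\le(|K|+s)^{O(1)}$ such that every instantiation of $D$ with $N$ arguments satisfies*
$$\mathrm{uns}(k,s)=O\big((N+|D|)^2\big).$$
*The implicit constants are absolute.*

The difficulty is that nothing is known about the structure of $\mathcal M(Z)$, and that rules cannot test the absence of an assumption. Maximality supplies such a test. For $V\in\mathcal M(Z)$,
$$a\notin V\iff \mathit{cl}(V\cup\{a\})\cap Z\neq\emptyset,\tag{2}$$
and the right-hand side can be derived by a copy of $K$. Rules can therefore evaluate arbitrary circuits on the members of $\mathcal M(Z)$. We use them to hash these sets onto all $2^k$ truth assignments.

The width also has an exact meaning when the other rules are accessible only through derivability queries. By (1), $|\mathcal M(Z)|$ queries suffice to certify that no closed set disjoint from $Z$ derives a fresh atom $p$. That many are necessary if the rules for $p$ are $p\leftarrow z$ for $z\in Z$. Indeed, adding $p\leftarrow V$ for some $V\in\mathcal M(Z)$ changes the answer only on sets whose closure is $V$.

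### 4.4 The Dichotomy

**Hypothesis 4.6.** There is no infinite set $J\subseteq\mathbb N$ such that $\mathrm{uns}(k,s)\le2^{o(k)}\cdot s^{O(1)}$ for all $k\in J$ and all $s\ge k$.

This strengthens the assumption that circuit satisfiability has no $2^{o(k)}s^{O(1)}$-time algorithm [1, 25]. It is non-uniform and nondeterministic, in the spirit of [8], and it excludes savings on every infinite set of input numbers. It concerns general circuits, so the recent subexponential algorithms for CNFs of fixed width (see [16]) do not apply to it. No weaker assumption yields our classification.

**Theorem 4.7.** *If $\mathcal K$ has polynomial width, then $\mathrm{ABA}[\mathcal K]$ has faithful polynomial-size instantiations. Moreover, the following are equivalent:*

1. *Hypothesis 4.6 holds.*
2. *For every class $\mathcal K$ of support parts, $\mathrm{ABA}[\mathcal K]$ has polynomial-size instantiations iff $\mathcal K$ has polynomial width.*

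The class $\mathcal K$ need not be decidable or closed under any operation. If it permits merging independent knowledge bases, the usual complexity assumption suffices.

**Corollary 4.8.** *Let $\mathcal K$ be closed under disjoint unions of renamed copies of its members. If all members have width 1, then faithful instantiations for $\mathrm{ABA}[\mathcal K]$ are computable in polynomial time. Otherwise $\mathrm{ABA}[\mathcal K]$ has no polynomial-size instantiations, unless the polynomial hierarchy collapses.*

By Theorem 4.4, polynomial width puts $\mathit{Cred}_{\mathit{com}}$ in $\mathrm P^{\mathrm{NP}}$. For the following classes it brings the complexity down to that of flat ABA. Only the support rules are required to be atomic.

**Corollary 4.9.** *Let $\mathcal K$ be a class of atomic support parts that is closed under deleting rules. If $\mathcal K$ has polynomial width, then faithful instantiations for $\mathrm{ABA}[\mathcal K]$ are computable in polynomial time, and $\mathit{Cred}_{\mathit{com}}$ on $\mathrm{ABA}[\mathcal K]$ is in NP. Otherwise, under Hypothesis 4.6, both conclusions fail.*

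## 5 Fragments Defined by Rule Shapes

Atomic ABAFs can have exponential width. They are easy because they also restrict the rules that derive contraries. We now classify restrictions of this kind.

**Definition 5.1.** A *schema* $\Lambda$ has finitely many sorts, divided into *assumption sorts* and *ordinary sorts*, and a set of *shapes*. A shape consists of a head sort and a finite multiset of body sorts. We require that deleting a body element from a shape of $\Lambda$ gives a shape of $\Lambda$.

The class $\mathrm{ABA}[\Lambda]$ consists of the ABAFs given with a sort for each atom, such that the assumptions are exactly the atoms of assumption sort and every rule has a shape in $\Lambda$. Contraries are unrestricted.

Flat ABA in its syntactic form, atomic ABA and additive ABA are each given by a schema with two sorts. Further sorts can express layers of rules or different kinds of assumptions.

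**Definition 5.2.** A *pattern* is a finite rooted tree with sorted nodes, in which leaves have assumption sorts and each inner node, together with its children, has a shape in $\Lambda$. It is *plain* if all inner nodes have ordinary sorts. Let $\alpha,\gamma$ be assumption sorts, possibly equal.

- They *interact* if some pattern has a root of assumption sort and exactly two leaves, of sorts $\alpha$ and $\gamma$.
- They are *jointly unbounded* if, for each $k\ge1$, some plain pattern has $2k$ leaves with pairwise distinct parents, $k$ of sort $\alpha$ and the other $k$ of sort $\gamma$.

The schema is *critical* if some $\alpha,\gamma$ both interact and are jointly unbounded.

Joint unboundedness lets an attacker make many choices. Interaction lets closure forbid pairs of choices.

**Theorem 5.3.** *Fix a schema $\Lambda$.*

1. *If $\Lambda$ is not critical, then faithful instantiations for $\mathrm{ABA}[\Lambda]$ are computable in polynomial time, and $\mathit{Cred}_{\mathit{com}}$ on $\mathrm{ABA}[\Lambda]$ is in NP.*
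2. *If $\Lambda$ is critical, then $\mathit{Cred}_{\mathit{com}}$ on $\mathrm{ABA}[\Lambda]$ is $\Sigma_2^P$-complete. Unless the polynomial hierarchy collapses, $\mathrm{ABA}[\Lambda]$ has no polynomial-size instantiations.*

For two sorts the criterion becomes explicit.

**Corollary 5.4.** *A schema with one assumption sort and one ordinary sort is non-critical iff it satisfies one of the following conditions.*

- *(A) Every shape with an assumption head has an empty body or a single assumption as its body.*
- *(B) Every shape with an ordinary head has only assumptions in its body or at most one body element.*
- *(C) No shape with an ordinary head has an assumption in its body.*

Condition (A) extends flat ABA by implications between single assumptions. Condition (B) contains both fragments of [13] and allows arbitrary rules with assumption heads. Condition (C) is the degenerate case in which ordinary atoms do not depend on assumptions.

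The benchmarks of [13] bound the number of non-assumptions per body by a parameter called slack. Slack 0 satisfies (B). Slack 1 is critical, even with bodies of size at most two.

**Example 5.5.** Take assumption sorts $\alpha,\beta$ and ordinary sorts $o,o'$. Allow $\alpha\leftarrow\alpha$, and allow $\beta$-atoms to be derived from any number of $\beta$-atoms. Allow $o$-atoms to be derived from any number of $\alpha$- and $o$-atoms, and $o'$-atoms from any number of $\beta$- and $o$-atoms. Include all shortened shapes.

Only $\beta$ interacts with itself, and no other pair interacts. In a plain pattern, only the root can have $\beta$-children. So this schema is not critical. Its ABAFs can nevertheless have exponential width and violate all of (A), (B) and (C).

**Remark 5.6.** Our proofs do not use the non-redundant core of [13], which as defined there can lose attacks. Take assumptions $a,b,c$, rules $b\leftarrow a$ and $p\leftarrow a,b$, and $\overline c=p$, with the other contraries underivable. The argument for $p$ with leaves $\{a,b\}$ is derivation redundant. The one with leaves $\{a\}$ is assumption redundant. Both are removed, so the core accepts $c$, although $\{a,b\}$ is the only complete set. The solver of [13] keeps assumption redundant arguments and is not affected by this.

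## 6 Conclusion

Every ABAF has a faithful instantiation whose size is polynomial in its length and closure width. For fragments defined by support rules, polynomial width is necessary for polynomial size precisely if Hypothesis 4.6 holds. For fragments defined by schemas, criticality marks the boundary unless the polynomial hierarchy collapses.

Three questions remain. We do not know whether the exponent 2 in Theorem 4.4 can be lowered. Fragments defined by the graph structure of all rules lie outside both classifications. Finally, our auxiliary arguments encode circuits, and we have not evaluated them experimentally. For explanations, it may be more useful to present the at most $\mu$ opposing positions in (1) directly.

## References

1. K. Abrahamson, R. Downey, M. Fellows. Fixed-parameter tractability and completeness IV. *Ann. Pure Appl. Logic* 73, 1995.
2. M. Babin. Completeness of canonical closure representations is coNP-complete. arXiv:2607.18534, 2026.
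3. K. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.
4. C. Berge. *Hypergraphs*. North-Holland, 1989.
5. S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
6. A. Bondarenko, P. M. Dung, R. Kowalski, F. Toni. An abstract, argumentation-theoretic approach to default reasoning. *Artif. Intell.* 93, 1997.
7. M. Cadoli, F. Donini, P. Liberatore, M. Schaerf. Preprocessing of intractable problems. *Inf. Comput.* 176, 2002.
8. M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, S. Schneider. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. *ITCS*, 2016.
9. K. Čyras, Q. Heinrich, F. Toni. Computational complexity of flat and generic assumption-based argumentation, with and without probabilities. *Artif. Intell.* 293, 2021.
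10. Y. Dimopoulos, B. Nebel, F. Toni. On the computational complexity of assumption-based argumentation for default reasoning. *Artif. Intell.* 141, 2002.
11. P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artif. Intell.* 77, 1995.
12. H. Kautz, M. Kearns, B. Selman. Reasoning with characteristic models. *AAAI*, 1993.
13. T. Lehtonen, A. Rapberger, F. Toni, M. Ulbricht, J. P. Wallner. Instantiations and computational aspects of non-flat assumption-based argumentation. *IJCAI*, 2024. arXiv:2404.11431.
14. T. Lehtonen, A. Rapberger, M. Ulbricht, J. P. Wallner. Argumentation frameworks induced by assumption-based argumentation: relating size and complexity. *KR*, 2023.
15. P. Liberatore, M. Schaerf. Compilability of propositional abduction. *ACM Trans. Comput. Log.* 8, 2007.
16. MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650, 2026.
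17. G. Nordh, B. Zanuttini. What makes propositional abduction tractable. *Artif. Intell.* 172, 2008.
18. L. Nourine, S. Vilmin. Enumerating maximal consistent closed sets in closure systems. arXiv:2102.04245, 2021.
19. B. Selman, H. Levesque. Abductive and default reasoning: a computational core. *AAAI*, 1990.
20. M. Sipser. A complexity theoretic approach to randomness. *STOC*, 1983.
21. M. Truszczyński. Trichotomy and dichotomy results on the complexity of reasoning with disjunctive logic programs. *Theory Pract. Log. Program.* 11, 2011.
22. M. Ulbricht, N. Potyka, A. Rapberger, F. Toni. Non-flat ABA is an instance of bipolar argumentation. *AAAI*, 2024. arXiv:2305.12453.
23. M. Wild. The joy of implications, aka pure Horn functions: mainly a survey. arXiv:1411.6432, 2014.
24. C. Yap. Some consequences of non-uniform conditions on uniform classes. *Theor. Comput. Sci.* 26, 1983.
25. *The Primal Pathwidth ETH*. arXiv:2612.30809, 2026.

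## A Omitted Proofs of Section 3

We identify a truth assignment with its set of true variables.

**Lemma A.1.** *Let $\varphi$ be a CNF over variables $Y$. Let $\mathit{st}\in Y$ be such that every model containing $\mathit{st}$ is a $\subseteq$-maximal model. One can compute in polynomial time a BAF $\mathcal F$ of size $O(|\varphi|+|Y|)$, with $Y$ among its arguments, such that $E\mapsto E\cap Y$ is an order isomorphism from $\mathit{com}(\mathcal F)$ to the models of $\varphi$. A complete extension is stable iff it contains $\mathit{st}$.*

*Proof.* Introduce a copy $y'$ of each $y\in Y$. A *constraint* is a pair $c=(N_c,P_c)$, read as "if all of $N_c$, then some of $P_c$". Each clause gives a constraint, with $N_c$ its negated and $P_c$ its unnegated variables. We add the constraints $(\{\mathit{st}\},\{y,y'\})$ for $y\in Y$.

The arguments are all $y$ and $y'$, an argument $w$, and $t_c,d_c,d'_c$ for each constraint $c$. The attacks are as follows:

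- $y$ and $y'$ attack each other;
- $\mathit{st}$ attacks $w$, and $w$ attacks itself, every $y'$ and every $d'_c$;
- $y'$ attacks $t_c$ for each $y\in N_c$;
- each member of $P_c$ attacks $d'_c$, and $d'_c$ attacks $d_c$.

The only supports go from $t_c$ to $d_c$.

Since $t_c$ attacks nothing, every attacker forms a closed singleton. So a set defends an argument iff it attacks all its attackers. Let $E$ be a set that does not attack itself. Then $w\notin E$, and $E$ does not defend $w$, since that would require both $\mathit{st}\in E$ and $\mathit{st}'\in E$. Further, $E$ defends

- $y$ iff $y\in E$;
- $y'$ iff $y'\in E$ and $\mathit{st}\in E$;
- $t_c$ iff $N_c\subseteq E$;
- $d_c$ iff $P_c\cap E\ne\emptyset$;
- $d'_c$ iff $\mathit{st}\in E$ and $E$ attacks every member of $P_c$.

For $M\subseteq Y$, let $L_M=M\cup\{y'\mid y\notin M\}$ if $\mathit{st}\in M$, and $L_M=M$ otherwise. Put
$$E_M=L_M\cup\{t_c\mid N_c\subseteq M\}\cup\{d_c\mid P_c\cap L_M\ne\emptyset\}\cup\{d'_c\mid \mathit{st}\in M,\ P_c\cap L_M=\emptyset\}.$$

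Let $E$ be complete and $M=E\cap Y$. By the list above, closedness of $E$ says that $E$ satisfies all constraints. So $M$ is a model, and if $\mathit{st}\in M$, then $E$ contains exactly one of $y,y'$ for each $y$. The list now gives $E=E_M$.

Conversely, let $M$ be a model. Then $E_M$ does not attack itself and is closed, and by the list it defends exactly its members. So it is complete.

If $\mathit{st}\in M$, then $E_M$ attacks every argument outside it. Otherwise it neither contains nor attacks $w$. Finally, if $M\subsetneq M'$ are models, then $\mathit{st}\notin M$, and the definition gives $E_M\subseteq E_{M'}$. Hence the bijection preserves inclusion in both directions. ∎

**Proof of Theorem 3.1.** Let $\mathcal A=\{a_1,\dots,a_n\}$. Extend $C$ by $|D|^{O(1)}$ gates. They include, for each $p\in\mathcal L\setminus\mathcal A$, a gate $G_p$ that tests $p\in\mathit{Th}(S)$ on input $S$, and a gate $G_{\mathit{st}}$ that tests $S\cup S^+=\mathcal A$. Let $O$ be the original output gate.

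For $0\le i\le n$ and $0\le j\le n+1$, let $\theta_{i,j}(S)$ say that $|S\cap\{a_1,\dots,a_i\}|\ge j$. These monotone functions are determined by
$$\theta_{i,0}=1,\qquad \theta_{0,j}=0\ \ (j\ge1),\qquad \theta_{i,j}=\theta_{i-1,j}\vee(\theta_{i-1,j-1}\wedge a_i)\ \ (i,j\ge1).$$
Write $\theta_j=\theta_{n,j}$.

For each input or gate $g$ and $0\le j\le n$, define the slice $g^{[j]}(S)$ to be $0$ if $|S|<j$, to be $g(S)$ if $|S|=j$, and to be $1$ if $|S|>j$. Slices are monotone. For an input $a$ and a gate $g=g_1\circ g_2$, they satisfy
$$a^{[j]}=\theta_{j+1}\vee(\theta_j\wedge a),\qquad g^{[j]}=\theta_{j+1}\vee\big(\theta_j\wedge(g_1^{[j]}\circ g_2^{[j]})\big).$$

Let $Y$ consist of $\mathcal L$, a variable $\mathit{st}$, and a variable for each $\theta_{i,j}$ and each slice. Let $\varphi$ express the displayed equations and, for each $0\le j\le n$ and $y\in(\mathcal L\setminus\mathcal A)\cup\{\mathit{st}\}$, the conditions
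$$\theta_j\to O^{[j]},\qquad (\theta_j\wedge\neg\theta_{j+1})\to\big(y\leftrightarrow G_y^{[j]}\big).$$
Each condition involves a bounded number of variables, so $\varphi$ can be written as a CNF of size $|C|\cdot|D|^{O(1)}$.

A set $S\subseteq\mathcal A$ is the restriction of a model to $\mathcal A$ iff $S\in\mathit{com}(D)$, and this model $M_S$ is unique. We have $M_S\cap\mathcal L=\mathit{Th}(S)$, and $\mathit{st}\in M_S$ iff $S$ is stable.

Every proper superset of a stable set attacks itself, so stable sets are maximal in $\mathit{com}(D)$. Hence all variables, including $\mathit{st}$, are monotone on $\mathit{com}(D)$. Thus $S\mapsto M_S$ is an order isomorphism, and Lemma A.1 applies. Put $\mathit{asms}(a)=\{a\}$ for $a\in\mathcal A$, and $\mathit{asms}(x)=\emptyset$ for all other arguments. The resulting instantiation is faithful. ∎

## B Omitted Proofs of Section 4

**Proof of Theorem 4.4.** We have $\mathcal M(\emptyset)=\{\mathcal A\}$ and
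$$\mathcal M(Z\cup\{z\})\subseteq\{V\cap W\mid V\in\mathcal M(Z),\ W\in\mathcal M(\{z\})\}.\tag{3}$$
Indeed, a member $T$ of the left side is contained in some $V\in\mathcal M(Z)$ and some $W\in\mathcal M(\{z\})$. The set $V\cap W$ is closed and avoids $Z\cup\{z\}$, so it equals $T$.

Membership in $\mathcal M(Z)$ is decidable in polynomial time. We check that $T$ is closed and avoids $Z$, and that $\mathit{cl}(T\cup\{a\})$ meets $Z$ for every $a\in\mathcal A\setminus T$.

*The circuit.* Let $\mathcal A=\{a_1,\dots,a_n\}$ and $\mu(D)\le m\le2^n$. We build a circuit with input $Z$ in which all families $\mathcal M(\{a_i\})$ are hard-wired. After stage $i$ it holds $\mathcal M(Z\cap\{a_1,\dots,a_i\})$ in $m$ slots. Each slot has $n$ bits and a validity bit.

If $a_i\notin Z$, stage $i$ keeps the slots unchanged. Otherwise it forms the at most $m^2$ intersections in (3) and invalidates those that fail the membership test. It then sorts the list, invalidates repeated entries, and sorts again to move the valid entries to the front. At most $m$ valid entries remain.

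Sorting $r$ entries takes $O(r\log^2r)$ comparators [3]. So the circuit has size $m^2|D|^{O(1)}$. We feed it $Z=S^+$ and apply (1) to each assumption. This gives a circuit of size $m^2|D|^{O(1)}$ for $\mathit{com}(D)$. With $m=\mu(D)$, Theorem 3.1 yields the size bound.

*The computation.* To list $\mathcal M(\{z\})$, repeatedly use the oracle to find a closed set that avoids $z$ and is contained in no set listed so far. Extend it greedily to a maximal such set, and add that set to the list.

To find $m$, start with the largest of the numbers $1$ and $|\mathcal M(\{z\})|$. Ask the oracle whether, on some input, some stage has more than $m$ valid entries. The slots are correct up to the first overflow, so the answer is yes iff $m<\mu(D)$. Increase $m$ by one until the answer is no. ∎

The lower bounds of Sections 4 and 5 share two lemmas.

**Lemma B.1.** *If $D$ has an instantiation with $N$ arguments, then $\mathit{com}(D)$ is accepted by a nondeterministic circuit of size $O((N+|D|)^2)$.*

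*Proof.* On input $S$, guess $E$ and check that $\mathit{asms}(E)=S$ and that $E$ is complete. The set $E$ defends $x$ iff, for each attacker $y$ of $x$, it attacks the least closed set containing $y$. These closed sets can be hard-wired, so checking completeness takes $O(N^2)$ gates. ∎

For the second lemma, consider rules over assumptions partitioned as
$$\mathcal A=X\cup U\cup Z\cup\{q,r\},\qquad X=\{x_j^0,x_j^1\mid1\le j\le\ell\},$$
and a non-assumption $p$. Suppose that $q$ and $r$ occur in no rule, that no member of $X$ occurs in a support rule, and that $\mathit{cl}(\emptyset)\subseteq U$. With a fresh non-assumption $f$, define an ABAF $D$ by the contraries
$$\overline{x_j^b}=x_j^{1-b},\qquad\overline q=p,\qquad\overline r=r,\qquad
\overline a=\begin{cases}q&\text{if }a\in Z,\\ f&\text{if }a\in\mathit{cl}(\emptyset),\\ r&\text{if }a\in U\setminus\mathit{cl}(\emptyset).\end{cases}$$
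For $\tau\in\{0,1\}^\ell$, let $X_\tau=\{x_j^{\tau_j}\mid 1\le j\le\ell\}$ and $S_\tau=\mathit{cl}(\emptyset)\cup X_\tau\cup\{q\}$. Call $\tau$ *safe* if $p\notin\mathit{Th}(X_\tau\cup V)$ for every closed $V\subseteq U$.

**Lemma B.2.** *If $\tau$ is safe, then $S_\tau$ is complete. If some admissible set $S$ has $q\in S$ and $S\cap X\subseteq X_\tau$, then $\tau$ is safe. Consequently, $S_\tau$ is complete iff $\tau$ is safe, and $q$ is credulously accepted iff some $\tau$ is safe.*

*Proof.* Adding or removing members of $X\cup\{q,r\}$ does not affect closedness.

Let $\tau$ be safe. The set $S_\tau$ is closed and does not derive $p$, so $S_\tau^+=Z\cup(X\setminus X_\tau)$. In particular, it does not attack itself. A closed set $T$ that it does not attack lies in $U\cup X_\tau\cup\{q,r\}$, and $T\cap U$ is closed. So $T$ derives neither $p$, nor $f$, nor a member of $X\setminus X_\tau$. Hence $T$ does not attack $S_\tau$, and $S_\tau$ is admissible.

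The closed set $S_\tau\cup\{r\}$ is not attacked by $S_\tau$, and it attacks every assumption outside $S_\tau$. So $S_\tau$ is complete.

Now let $S$ be as in the second claim. It is closed, and $r\notin S$ because $r$ attacks itself. Hence $S$ attacks no member of $U\cup X_\tau$. For closed $V\subseteq U$, the set $X_\tau\cup V$ is therefore closed and not attacked by $S$. Since $S$ defends $q$, this set does not derive $p$.

For the last claim, note that an admissible set never contains both $x_j^0$ and $x_j^1$, so its intersection with $X$ lies in some $X_\tau$. ∎

**Proof of Theorem 4.5.** Working within $K$, choose $Z$ with $|\mathcal M(Z)|=\mu(K)$. Write $\mathcal M=\mathcal M(Z)$, and let $U$ be the set of the remaining assumptions of $K$. Since $\mathcal M\ne\emptyset$, we have $\mathit{cl}(\emptyset)\subseteq U$. We view the members of $\mathcal M$ as vectors in $\mathbb F_2^U$.

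*Hashing.* There are affine maps $h_0,\dots,h_k:\mathbb F_2^U\to\mathbb F_2^k$ with $\bigcup_ih_i(\mathcal M)=\mathbb F_2^k$. To see this, fix $y\in\mathbb F_2^k$ and choose an affine map uniformly at random. Its values at distinct points are uniform and pairwise independent. The number $R$ of preimages of $y$ in $\mathcal M$ thus has mean $\lambda=|\mathcal M|/2^k\ge1$, and $\mathbb E[R^2]\le\lambda+\lambda^2$. By Cauchy–Schwarz,
$$\Pr[R>0]\ge\frac{\lambda^2}{\lambda+\lambda^2}\ge\frac12.$$
So $k+1$ independent maps all miss $y$ with probability at most $2^{-k-1}$. A union bound over $y$ proves the claim.

Let $C_\tau$ be the circuit with $k$ inputs and $s$ gates encoded by $\tau\in\{0,1\}^\ell$. Take a circuit $W$ of size $(|K|+s)^{O(1)}$ that computes
$$W(\tau,V)=\bigvee_{i=0}^kC_\tau(h_i(V)).$$
Then $C_\tau$ is unsatisfiable iff $W(\tau,V)=0$ for all $V\in\mathcal M$.

*Testing absence.* Add fresh assumptions $X\cup\{q,r\}$ to $K$. For each $a\in U$, introduce a fresh non-assumption $a^0$ and a fresh non-assumption copy $y_a$ of each atom $y$ of $K$. Add

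- the copies of all rules of $K$;
- the rule $y_a\leftarrow y$ for each assumption $y$ of $K$;
- the fact $a_a\leftarrow$;
- the rule $a^0\leftarrow z_a$ for each $z\in Z$.

For $V\subseteq U$, the set $X_\tau\cup V$ derives $y_a$ iff $V\cup\{a\}$ derives $y$ in $K$. Write $a^1=a$. By (2), for $V\in\mathcal M$ the set $X_\tau\cup V$ derives $a^1$ iff $a\in V$, and $a^0$ iff $a\notin V$.

*Evaluating $W$.* Each input of $W$ now has two atoms, either $x_j^0,x_j^1$ or $a^0,a^1$. For each gate $g=g_1\circ g_2$, add fresh non-assumptions $g^0,g^1$ and the rules
$$g^{\,b_1\circ b_2}\leftarrow g_1^{b_1},g_2^{b_2}\qquad(b_1,b_2\in\{0,1\}).$$
By induction, for $V\in\mathcal M$ the set $X_\tau\cup V$ derives $g^b$ iff $g$ has value $b$ on input $(\tau,V)$. Let $p=g^1$ for the output gate $g$, and define $D$ as for Lemma B.2.

All added rules have fresh non-assumption heads, which occur only in added rules. Hence $K(D)=K$, and $|D|\le(|K|+s)^{O(1)}$.

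By monotonicity, safety needs to be checked only for $V\in\mathcal M$. So $\tau$ is safe iff $C_\tau$ is unsatisfiable. By Lemma B.2, this holds iff $S_\tau\in\mathit{com}(D)$. Each bit of $S_\tau$ is a constant or a possibly negated bit of $\tau$, so Lemma B.1 gives the bound. ∎

**Proof of Theorem 4.7.** The first assertion follows from Theorem 4.4.

$(1\Rightarrow2)$ Suppose that $\mathcal K$ does not have polynomial width. Then there are $K_i\in\mathcal K$ such that $k_i=\lfloor\log_2\mu(K_i)\rfloor$ is strictly increasing and $|K_i|=2^{o(k_i)}$. If $\mathrm{ABA}[\mathcal K]$ had polynomial-size instantiations, Theorem 4.5 would give
$$\mathrm{uns}(k_i,s)\le(|K_i|+s)^{O(1)}\le2^{o(k_i)}s^{O(1)}$$
for all $s\ge k_i$. This contradicts Hypothesis 4.6.

$(2\Rightarrow1)$ Suppose that $\mathrm{uns}(k,s)\le t(k)s^d$ for all $k$ in an infinite set $J$ and all $s\ge k$, where $t(k)=2^{o(k)}$ is an integer. Let $K_k$ consist of the rules $z\leftarrow a_i,b_i$ for $1\le i\le k$ and the facts $e_j\leftarrow$ for $1\le j\le t(k)$. All these atoms are assumptions. Then $\mu(K_k)=2^k$ and $|K_k|=2^{o(k)}$. So $\mathcal K=\{K_k\mid k\in J\}$ does not have polynomial width. We show that $\mathrm{ABA}[\mathcal K]$ nevertheless has polynomial-size instantiations.

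Let $K(D)=K_k$, let $S\subseteq\mathcal A$, and put $U=\mathcal A\setminus S^+$. If some $e_j\notin U$, then $U$ has no closed subset. Otherwise, if $z\in U$, then $U$ is closed. In the remaining case, each $y\in\{0,1\}^k$ defines a closed subset of $U$, obtained by removing $a_i$ when $y_i=0$ and $b_i$ when $y_i=1$. Every closed subset of $U$ lies in one of these sets.

From $S$ and an assumption $a$, we can therefore compute in polynomial time a circuit with $k$ inputs that is unsatisfiable iff $S$ defends $a$. Pad all these circuits to the same size $s=|D|^{O(1)}$. Defense is then certified by a nondeterministic circuit of size $t(k)s^d+|D|^{O(1)}$. Non-defense is certified by a satisfying assignment. Since $t(k)\le|D|$, the family $\mathit{com}(D)$ has a nondeterministic circuit of size $|D|^{O(1)}$.

Write this circuit as a CNF with one variable for each gate. Its models, restricted to $\mathcal A$, are the complete sets. Add a fresh variable $\mathit{st}$ with the clause $\neg\mathit{st}$, apply Lemma A.1, and define $\mathit{asms}$ as in the proof of Theorem 3.1. This gives a polynomial-size instantiation, so statement 2 fails. ∎

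**Proof of Corollary 4.8.** Suppose that the width is 1. Then $\mathcal M(Z)$ is empty if $\mathit{cl}(\emptyset)$ meets $Z$. Otherwise its only member is $\{a\in\mathcal A\mid\mathit{cl}(\{a\})\cap Z=\emptyset\}$. By (1), complete sets can be verified in polynomial time, and Theorem 3.1 applies.

If some $K\in\mathcal K$ has width at least 2, then $k$ disjoint copies of $K$ have width at least $2^k$ and length polynomial in $k$. By Theorem 4.5, polynomial-size instantiations would give $\mathrm{uns}(k,s)\le s^{O(1)}$ for all $s\ge k$. Hence $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. ∎

**Proof of Corollary 4.9.** Suppose that $\mathcal K$ has polynomial width. In an atomic support part all atoms are assumptions, so a set is closed iff it satisfies each support rule as an implication.

Let $\mathcal M_i(Z)$ be defined over $\mathcal A$ using only the first $i$ support rules. Since $\mathcal K$ is closed under deleting rules, a fixed polynomial in $|D|$ bounds the sizes of all these families. We have $\mathcal M_0(\{z\})=\{\mathcal A\setminus\{z\}\}$. If rule $i+1$ is $h\leftarrow B$, then
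$$\mathcal M_{i+1}(\{z\})\subseteq\mathcal M_i(\{z\})\cup\bigcup_{b\in B}\mathcal M_i(\{z,b\}).$$
Indeed, a member $T$ of the left side contains $h$ or omits some $b\in B$. Extend it to a member of $\mathcal M_i(\{z\})$ in the first case, and of $\mathcal M_i(\{z,b\})$ in the second. The extension still satisfies the new rule, so it equals $T$.

Together with (3) and the membership test, this computes all families $\mathcal M(\{z\})$ in polynomial time. For $m$ we take the known polynomial bound, capped at $2^{|\mathcal A|}$. The construction of Theorem 4.4 then needs no oracle, and membership in NP follows from the corresponding result for BAFs.

Conversely, suppose that $\mathit{Cred}_{\mathit{com}}$ on $\mathrm{ABA}[\mathcal K]$ is in NP. Extend the ABAF of Theorem 4.5 by a rule with a fresh non-assumption head and body $X_\tau\cup\{q\}$. This changes neither the support part nor the complete sets. By Lemma B.2, the new atom is credulously accepted iff $C_\tau$ is unsatisfiable. So $\mathrm{uns}(k,s)\le(|K|+s)^{O(1)}$ whenever $K\in\mathcal K$ and $2^k\le\mu(K)$. As in the proof of Theorem 4.7, Hypothesis 4.6 then forces polynomial width. Polynomial-time faithful instantiation implies membership in NP, so it forces polynomial width too. ∎

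## C Omitted Proofs of Section 5

To *prune* a tree to a non-empty set of leaves is to keep only those leaves and their ancestors. Shapes are closed under shortening bodies. Hence pruning a pattern or a tree-based argument to a set of assumption leaves gives a pattern.

**Proof of Theorem 5.3(1).** Choose $k$ such that no interacting pair has a plain pattern with $2k$ leaves as in Definition 5.2. One $k$ works for all pairs, because a pattern for a larger $k$ can be pruned to one for a smaller $k$. Let $c$ be $2k$ times the number of sorts.

Call a set $I$ of assumption sorts *independent* if no two of its members, equal or not, interact. In a plain pattern, call a sort *frequent* if the leaves of that sort have at least $2k$ distinct parents. The frequent sorts form an independent set. Indeed, for frequent $\alpha,\gamma$ we can select $k$ parents of $\alpha$-leaves and $k$ further parents of $\gamma$-leaves, and prune to one such leaf below each.

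Let $D\in\mathrm{ABA}[\Lambda]$ and $U\subseteq\mathcal A$. A *window* is a pair $(I,B)$ such that

- $I$ is independent;
- $B$ consists of a single assumption, or of all assumptions in the bodies of some set of at most $c$ rules;
- $\mathit{cl}(B)\subseteq U$.

There are polynomially many windows. For each, put
$$Y=\{a\in\mathcal A\mid a\text{ has its sort in }I\text{ and }\mathit{cl}(B\cup\{a\})\subseteq U\},\qquad T_{I,B}=\mathit{cl}(B\cup Y).$$

*Claim 1: $T_{I,B}\subseteq U$.* Consider a tree-based argument for an assumption $b$ from $B\cup Y$. If two of its assumption leaves had labels in $Y$, pruning to them would show that two sorts of $I$ interact. So at most one has. Hence $b$ lies in $\mathit{cl}(B)$, or in $\mathit{cl}(B\cup\{a\})$ for some $a\in Y$. In both cases $b\in U$.

*Claim 2: if a closed set $T\subseteq U$ derives $p$, then so does some $T_{I,B}$.* If $p$ is an assumption, then $p\in T$, and we take $(\emptyset,\{p\})$. If $p\in\mathit{Th}(\emptyset)$, we take $(\emptyset,\emptyset)$.

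Otherwise, take an argument for $p$ from $T$, and turn each topmost node labelled by an assumption into a leaf. The labels of these leaves lie in $T$, because $T$ is closed. Pruning to these leaves gives a plain pattern. Let $I$ be its set of frequent sorts.

At most $c$ nodes are parents of a leaf whose sort is not frequent. Let $B$ consist of the assumptions in the bodies of the rules used at these nodes. Then $B\subseteq T$, so $(I,B)$ is a window. Each leaf label $a\notin B$ has its sort in $I$ and satisfies $\mathit{cl}(B\cup\{a\})\subseteq T\subseteq U$. So $a\in Y$, and $B\cup Y$ derives $p$.

Now take $U=\mathcal A\setminus S^+$. By the two claims, $S$ defends $a$ iff no $T_{I,B}$ derives $\overline a$. Complete sets can thus be verified in polynomial time. This gives membership in NP, and Theorem 3.1 gives the instantiation. ∎

**Proof of Theorem 5.3(2).** Let $\alpha,\gamma$ interact and be jointly unbounded.

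*Small patterns.* For each $k$ there is a plain pattern $\Pi_k$ as in Definition 5.2 with $O(k)$ nodes. Any such pattern has $O(k)$ leaves, parents of leaves and branching nodes. Its other nodes lie on $O(k)$ unary paths. If two nodes on one of these paths have the same sort, we replace the subtree at the upper node by the subtree at the lower one. This bounds the length of each path by the number of sorts.

Such a pattern can be found in time polynomial in $k$. By Dickson's lemma, the fixed schema is described by finitely many minimal excluded shapes, so shapes can be tested efficiently. We then use dynamic programming over forests with $O(k)$ nodes. For a forest we record its size, its multiset of root sorts, and its numbers of $\alpha$- and $\gamma$-leaves. A forest may be placed under a new root of ordinary sort if this gives a shape of $\Lambda$ and at most one of its roots is a leaf. There are polynomially many records.

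*The reduction.* It is $\Sigma_2^P$-hard to decide, given a CNF $\psi(x,y)$ with $k\ge1$ clauses, whether $\psi(\tau,y)$ is unsatisfiable for some assignment $\tau$ to $x$. Write each clause as $P\vee N$, where $P$ contains its positive and $N$ its negative literals. Replace it by $P\vee v$ and $N\vee\neg v$, with a fresh $y$-variable $v$. This preserves satisfiability for each $\tau$. We now have $k$ positive and $k$ negative clauses, all non-empty.

For each variable $v$, introduce assumptions $v^1$ of sort $\alpha$ and $v^0$ of sort $\gamma$, standing for its two literals. Those of the $x$-variables form the set $X$.

Match the positive clauses with the $k$ leaves of $\Pi_k$ of sort $\alpha$, and the negative clauses with the other $k$ leaves. Give each inner node a fresh atom of its sort. An inner node without a leaf child yields one rule, which derives its atom from the atoms of its children. The parent of a leaf yields one such rule for each literal of the matched clause, with that literal's assumption in place of the leaf. Let $p$ be the root atom. A set of literal assumptions derives $p$ iff it meets every clause.

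For each $y$-variable $v$, take a copy of the pattern witnessing the interaction, with leaves $v^1,v^0$. Give its inner nodes fresh atoms, and add the corresponding rules. Its root is an assumption $z_v$. Let $Z$ be the set of these roots, and let $U$ be the set of all other assumptions in these copies.

Add $q,r$ of sort $\alpha$ and $f$ of the sort of $p$, and define $D$ as for Lemma B.2. Then $D\in\mathrm{ABA}[\Lambda]$. The lemma applies, because $\mathit{cl}(\emptyset)=\emptyset$ and no rule obtained from $\Pi_k$ is a support rule.

A closed subset of $U$ never contains both $v^0$ and $v^1$, since together they derive $z_v$. Conversely, the closure of the literals of any assignment to $y$ lies in $U$. Hence $\tau$ is safe iff $\psi(\tau,y)$ is unsatisfiable. By Lemma B.2, credulous acceptance of $q$ is $\Sigma_2^P$-hard. Membership in $\Sigma_2^P$ holds for all ABAFs.

*The size bound.* Apply the reduction to $\psi_n=\bigwedge_c(c\vee\neg x_c)$, where $c$ ranges over all clauses with at most three literals over $y_1,\dots,y_n$. The resulting ABAF has length polynomial in $n$. The set $S_\tau$ is complete iff the 3-CNF selected by $\tau$ is unsatisfiable. By Lemma B.1, polynomial-size instantiations would imply $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. ∎

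**Proof of Corollary 5.4.** Write $\alpha$ for the assumption sort and $o$ for the ordinary sort. Under (A), every pattern with root sort $\alpha$ is a path, so there is no interaction. Under (B), at most one node of a plain pattern has a leaf child. Under (C), plain patterns have no inner nodes. In each case the schema is not critical.

Suppose that all three conditions fail. We use closure under shortening bodies. Failure of (C) gives the shape $o\leftarrow\alpha$. Failure of (B) gives $o\leftarrow\alpha,o$ or $o\leftarrow o,o$. These shapes build plain patterns with any positive number of leaves, all with distinct parents.

Failure of (A) gives $\alpha\leftarrow\alpha,\alpha$ or $\alpha\leftarrow o$. The first shape witnesses an interaction directly. The second does so when placed on top of a plain pattern with two leaves. Hence the schema is critical. ∎
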